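# THE SPEEDUP OF PIPE LINE STOCHASTIC APPROXIMATION: LINEAR ALGORITHMS UNDER CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limits are derived for the speedup of a pipe line when the measurement noise is correlated in real time. The regression function is scalar and linear, with slope known up to a factor $\kappa$. The noise is stationary, with summable covariances and positive spectral density. All linear algorithms with deterministic coefficients are allowed, provided that the mean square errors at their first $m$ measurement points sum to $O(\log m)$ for every slope. At the steepest slope, the best constant in this bound is $\bar S+(\Psi(\kappa)-1)\underline S$, up to a factor $1+O(\kappa^{-1/8})$ that is uniform in the noise. Here $\bar S$ is the spectral density at zero, $\underline S$ is its minimum, and $\Psi(\kappa)\sim0.4215\sqrt\kappa$ is explicit. It follows that, as $\kappa\to\infty$, the speedup from $r+1$ processors tends to a limit which is at least $r+1$. For an autoregressive noise under which the recursion of Zhu and Yin is sped up by a factor less than $1.09$, this limit exceeds $0.92(r+1)^2$, and two processors already give $0.92(r+1)$.

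## 1. Introduction

Our aim is to find how much a pipe line can accelerate stochastic approximation in real time. A lower bound is proved for all linear algorithms, an algorithm approaching the bound is constructed, and different arrangements of the processors are compared.

Suppose that a measurement takes $r$ units of time and an addition takes one. Zhu and Yin [1] start $d=r+1$ processors one after another, and look for the root of $f$ by

$$X_{n+1}=X_n+a_{n-r}Y_{n-r},\qquad Y_n=f(X_n)+\xi_n. \tag{1.1}$$

For mixing noise they obtain the limit law of the classical algorithm, and deduce a speedup of $d$.

That comparison gives both algorithms the same long-run noise variance, which is appropriate for independent noise. If the noise runs in real time, however, a single processor sees only every $d$th term. Let $S(\omega)$ be the spectral density of the noise. The variance formula of [1], applied to each of the two noise sequences, gives the speedup

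$$\frac1{S(0)}\sum_{j=0}^{r}S(2\pi j/d). \tag{1.2}$$

This is close to 1 if the noise changes little during a measurement. It may then appear that the additional processors are wasted.

We show that they can be worth much more than a factor $d$. When the slope of $f$ is uncertain, a linear algorithm pays two separate costs. The cost of locating the root is proportional to $S(0)$. The cost of remaining fast for every possible slope can be paid at any frequency, and so is proportional to $\min S$. A pipe line reaches quiet frequencies which a single processor sees only mixed with loud ones. The main theorem says that the two costs add, and identifies their coefficients.

In recent work on delay and dependence, correlation enters through one inflation factor, such as a mixing time [2, 3]. The price of an uncertain slope has been studied for independent or martingale difference noise. Ge, Kakade, Kidambi and Netrapalli [4] show that the iterates of stochastic gradient descent for least squares lose a factor of order $\kappa/\log\kappa$ infinitely often, whatever the step sizes. Lei and Shanbhag [5] combine Nesterov's method with geometrically growing batches and obtain a $\sqrt\kappa$ dependence. Trade-offs between speed and white noise amplification for momentum methods with constant parameters are given in [6, 7]. These works do not address the noise spectrum or the timing of the processors.

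Several ideas are borrowed. Geometric batches are used as in [5], and the cumulative error criterion is that of Lai and Robbins [8]. Probing at a quiet frequency is familiar from input design [9]. Describing an uncertain gain by the values that an analytic function omits is due to Tannenbaum [10]. The proof of Lemma 3.3 follows the method of quadrature domains [11].

Section 2 gives the formulation and the main theorems. The lower bound is proved in Section 3, and the algorithm is constructed in Section 4. Speedups are computed in Section 5, and one lemma is proved in an appendix. A prime denotes transposition, $\|\cdot\|_F$ is the Frobenius norm, and $\mu$ is area measure on $\mathbb C$. The letter $K$ denotes a positive absolute constant which may change from line to line, and $\asymp$ means equality up to absolute constant factors.

## 2. A Class of Linear Algorithms

Let $p\le d$ processors each begin a measurement every $d$ units of time, at different phases. The starting times form an increasing sequence of integers $\{n_k;\ k\in\mathbb Z\}$ with $n_{k+p}=n_k+d$, of which those with $k\ge1$ are used. The case $p=d$ is the full pipe line of [1]. The $k$th measurement is

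$$Y_k=-\lambda(X_k-\theta)+\eta_k,\qquad \eta_k=\xi_{n_k},\qquad \lambda\in[1/\kappa,1], \tag{2.1}$$

where $\kappa>1$ is given, and $\lambda$ and $\theta\ne0$ are unknown. We assume the following.

(A1) $\{\xi_n\}$ is weakly stationary with mean zero. The covariances $\gamma_j=E\xi_0\xi_j$ are absolutely summable, and $S(\omega)=\sum_j\gamma_je^{ij\omega}>0$ for all $\omega$.

(A2) The rows of the matrix $\Gamma=(\gamma_{n_k-n_l})_{k,l\in\mathbb Z}$ have a common sum $\bar S$.

Condition (A2) holds whenever the starting times are equally spaced. Since $\gamma_j=\gamma_{-j}$, it also holds for every arrangement of two processors. Put

$$\underline S=\inf\{u'\Gamma u;\ |u|=1,\ u\text{ finitely supported}\}.$$

Then $0<\min S\le\underline S\le\bar S$. For the full pipe line, $\bar S=S(0)$ and $\underline S=\min S$.

A *linear algorithm* is a rule

$$X_k=\sum_{l=1}^{k-p}c_{kl}Y_l \tag{2.2}$$

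with arbitrary deterministic real coefficients. Thus any completed measurement may be reused any number of times. This class contains (1.1) started at zero, and its variants with momentum, batching or varying delays. Define

$$J_m(\lambda)=\sum_{k=1}^mE(X_k-\theta)^2,\qquad V(\lambda)=\limsup_{m\to\infty}\frac{\lambda^2J_m(\lambda)}{\log m}.$$

If $kE(X_k-\theta)^2\to\Sigma$, then $V(\lambda)=\lambda^2\Sigma$. An algorithm is *admissible* if $V(\lambda)<\infty$ for each $\lambda\in[1/\kappa,1]$. With infima taken over admissible algorithms, let

$$V^*(\kappa)=\inf V(1),\qquad V^{**}(\kappa)=\inf\sup_{1/\kappa\le\lambda\le1}V(\lambda).$$

Set $\Psi(\kappa)=1$ for $\kappa\le2$. For $\kappa>2$, define $\phi\in(0,\pi)$ and $\Psi(\kappa)$ by

$$1-\frac1\kappa=\frac{\sin\phi-\phi\cos\phi}{2(\phi-\sin\phi)},\qquad 
\Psi=\pi\,\frac{(2+\cos\phi)\sin\phi-(1+2\cos\phi)\phi}{(\sin\phi-\phi\cos\phi)^2}. \tag{2.3}$$

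Expansion at $\phi=0$ gives $\kappa\sim20/\phi^2$ and $\Psi\sim3\pi/(5\phi)$. Hence $\Psi(\kappa)\sim\frac{3\pi}{10\sqrt5}\sqrt\kappa$.

**Theorem 2.1.** *Under* (A1) *and* (A2),

$$1\le\frac{V^*(\kappa)}{\bar S+(\Psi(\kappa)-1)\underline S}\le1+K\kappa^{-1/8}. \tag{2.4}$$

*The ratio equals* 1 *if $\kappa\le2$ or if $\underline S=\bar S$.*

**Theorem 2.2.** *Under* (A1) *and* (A2), $V^{**}(\kappa)\asymp\bar S+\sqrt\kappa\,\underline S$.

**Remark.** The constants do not depend on the noise, the delay or the arrangement of the processors. For comparison, (1.1) with $a_n=c/n$ has limit variance $c^2\bar S/(2c\lambda-1)$. It needs $c>\kappa/2$ to cover all slopes, and its variance at $\lambda=1$ then exceeds $\kappa\bar S/4$.

Both bounds use one auxiliary function. For $w>0$ and $\operatorname{Re}s>0$, let

$$\ell(\omega)=\frac{\omega^2-w^2}{\omega(\omega^2+1)},\qquad y(\omega)=\ell(\omega)I_{\{\omega>w\}},\qquad 
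G(s)=\frac2\pi\int_w^\infty\frac{\omega y(\omega)}{s^2+\omega^2}\,d\omega. \tag{2.5}$$

By partial fractions,

$$G(s)=\frac2\pi\,\frac{\psi(s)-\psi(1)}{s^2-1},\qquad\psi(s)=\Big(s+\frac{w^2}s\Big)\arctan\frac sw. \tag{2.6}$$

With $w=\cot(\phi/2)$, this gives

$$G(0)=\frac{\phi-\sin\phi}{\pi\sin^2(\phi/2)},\qquad G(1)=\frac{\sin\phi-\phi\cos\phi}{2\pi\sin^2(\phi/2)}.$$

Since $\ell(\omega)=(1+w^2)\omega/(1+\omega^2)-w^2/\omega$, we also have $\frac2\pi\int y^2=(1+w^2)G(1)-w^2G(0)$. Therefore (2.3) is equivalent to

$$\frac{G(0)}{G(1)}=t_0:=\frac\kappa{\kappa-1},\qquad 
\Psi=\frac1{\pi G(1)^2}\int_w^\infty y^2\,d\omega=\frac{(1+w^2)|G'(1)|}{G(1)^2}. \tag{2.7}$$

The last equality follows from $\int y\,(\omega y)'=\frac12\int y^2$ and $(\omega\ell)'=2(1+w^2)\omega/(1+\omega^2)^2$. (On functions, a prime is the derivative.)

The ratio $G(1)/G(0)$ is the mean of $\omega^2/(1+\omega^2)$ under the density proportional to $y(\omega)/\omega$. These densities have a monotone likelihood ratio in $w$, so the ratio increases strictly from $1/2$ to $1$. Thus $\phi$ is well defined. The Cauchy–Schwarz inequality gives $\Psi\ge1$. By continuity and the expansion above, $\Psi\asymp1+w\asymp\sqrt\kappa$.

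## 3. A Lower Estimate

The lower bounds in Theorems 2.1 and 2.2 both follow from the next result, because $V^{**}\ge V^*$.

**Theorem 3.1.** *Under* (A1) *and* (A2), *every admissible algorithm satisfies*

$$\liminf_{m\to\infty}\frac{J_m(1)}{\log m}\ge\bar S+(\Psi(\kappa)-1)\underline S.$$

Two lemmas are needed. The first bounds the size of a resolvent by a Frobenius norm.

**Lemma 3.2.** *Let $T$ be a strictly lower triangular $m\times m$ matrix, let $a,b\in\mathbb R^m$, and put $\Phi(t)=a'(tI-T)^{-1}b$. Then*

$$\int_{\mathbb C}\log^+|\Phi|\,d\mu\le\frac\pi2\big(\|T\|_F^2+|a|^2|b|^2\big).$$

*Proof.* Let $t_1,\dots,t_m$ be the eigenvalues of $T_\varphi=T+e^{i\varphi}ba'$. Since $\det(tI-T)=t^m$,

$$1-e^{i\varphi}\Phi(t)=\prod_j(1-t_j/t).$$

The mean of $\log|1-t_j/t|$ over a circle centred at zero is $\log^+|t_j/t|$. Its integral over a large disc is therefore $\frac\pi2|t_j|^2$. Schur's inequality, $\sum|t_j|^2\le\|T_\varphi\|_F^2$, now gives

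$$\int_{|t|<R}\log|1-e^{i\varphi}\Phi(t)|\,d\mu\le\frac\pi2\|T_\varphi\|_F^2$$

for all large $R$, uniformly in $\varphi$. Average over $\varphi$. The integrand becomes $\log^+|\Phi|$, and $\|T_\varphi\|_F^2$ becomes $\|T\|_F^2+|a|^2|b|^2$. Letting $R\to\infty$ completes the proof.

The second lemma is a mean value inequality. Its proof is in the appendix.

**Lemma 3.3.** *For $\kappa>2$ there are a bounded open set $\Omega\subset\mathbb C$ and a finite measure $\nu$ on a compact subset of $[t_0,\infty)$ with the following property. If $\Phi$ is a polynomial in $1/t$ and $M=\frac12\log(1+|\Phi|^2)$, then*

$$\pi\Psi M(1)\le\int_\Omega M\,d\mu+\int M\,d\nu.$$

*Proof of Theorem* 3.1. Let $C$ be the strictly lower triangular $m\times m$ matrix of coefficients in (2.2), and let $\mathbf 1$ be the vector of ones. By (2.1),

$$X-\theta\mathbf 1=-\theta b(\lambda)+(I+\lambda C)^{-1}C\eta,\qquad b(\lambda)=(I+\lambda C)^{-1}\mathbf 1.$$

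Put $T=C(I+C)^{-1}$ and $b=b(1)=(I-T)\mathbf 1$. Denote the $k$th row of $T$ by $T_k$. Then

$$J_m(1)=\theta^2|b|^2+\sum_{k\le m}T_k\Gamma T_k',\qquad J_m(\lambda)\ge\theta^2|b(\lambda)|^2. \tag{3.1}$$

By admissibility, both $|b|^2$ and $\|T\|_F^2\le J_m(1)/\underline S$ are $O(\log m)$.

We first show that, for $\kappa>2$,

$$\|T\|_F^2\ge(\Psi-o(1))\log m. \tag{3.2}$$

Define $\Phi$ as in Lemma 3.2 with $a=\mathbf 1/(\sqrt m\log m)$, and $M$ as in Lemma 3.3. Since $\Phi(1)=a'\mathbf 1=\sqrt m/\log m$, we have $M(1)\ge(\frac12-o(1))\log m$. Since $M\le\log^+|\Phi|+\frac12\log2$, Lemma 3.2 gives

$$\int_\Omega M\,d\mu\le\frac\pi2\|T\|_F^2+O(1).$$

Now fix $t\ge t_0$ and let $\lambda=1-1/t\in[1/\kappa,1)$. The identity $I+\lambda C=(I-(1-\lambda)T)(I-T)^{-1}$ shows that $\Phi(t)=a'b(\lambda)/t$. By (3.1) and admissibility, $M(t)=o(\log m)$.

Moreover, $M$ is subharmonic away from zero, so $M(t)$ is at most its mean over the unit disc centred at $t$. By Lemma 3.2, this mean is $O(\log m)$ uniformly in $t\ge t_0$. Dominated convergence gives $\int M\,d\nu=o(\log m)$, and Lemma 3.3 yields (3.2).

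We next extract the contribution of $\bar S$, by the argument behind the efficiency of the sample mean [12]. Fix $0\le\beta<\underline S$. Let $\Gamma_k^\beta$ be the section of $\Gamma-\beta I$ with indices $1,\dots,k$. Its inverse has norm at most $(\underline S-\beta)^{-1}$. By (A1) and (A2),

$$\Gamma_k^\beta\mathbf 1=(\bar S-\beta)\mathbf 1+e_k,\qquad|e_k|=o(\sqrt k).$$

Hence $(\bar S-\beta)\mathbf 1'(\Gamma_k^\beta)^{-1}\mathbf 1=k+o(k)$. The row $T_k$ is supported on $\{1,\dots,k\}$ and has sum $1-b_k$. The Cauchy–Schwarz inequality therefore gives

$$T_k(\Gamma-\beta I)T_k'\ge(\bar S-\beta)(1-\varepsilon_k)\frac{(1-b_k)^2}k,$$

where $\varepsilon_k\in[0,1]$ and $\varepsilon_k\to0$. Since $\sum_{k\le m}|b_k|/k\le K|b|=O(\sqrt{\log m})$, we obtain from (3.1)

$$J_m(1)\ge\beta\|T\|_F^2+(\bar S-\beta-o(1))\log m.$$

For $\kappa\le2$, take $\beta=0$. For $\kappa>2$, use (3.2) and let $\beta\uparrow\underline S$. This proves the theorem.

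## 4. A Modulated Algorithm

The algorithm adds a periodic probing signal to the current estimate. Choose a real sequence $\{\chi_k\}$ whose period $q$ is a multiple of $p$, with mean zero and mean square one over a period. Put

$$S_\chi=\frac1q\sum_{k=1}^q\sum_l\chi_k\chi_l\Gamma_{kl}.$$

This can be made arbitrarily close to $\underline S$. Indeed, take a finitely supported unit vector $u$ with $u'\Gamma u$ close to $\underline S$. Let $q/2$ be a large multiple of $p$, and put $\chi_k=\sqrt{q/2}\sum_i(-1)^iu_{k-iq/2}$. By (A1), $S_\chi\to u'\Gamma u$ as $q\to\infty$.

Fix $\rho>1$. Block $j=0,1,\dots$ consists of $L_j=q\lceil\rho^{2j}\rceil$ measurements that are used, followed by $qg_j$ that are discarded, where $g_j\ge1$ are integers with $g_j=O(j+1)$. The discarded ones allow the pipe line to empty. Throughout block $j$,

$$X_k=u_j+v_j\chi_k.$$

Let $\bar Y_j$ and $\tilde Y_j$ be the averages of $Y_k$ and $\chi_kY_k$ over the used measurements. Define $\bar\eta_j$ and $\tilde\eta_j$ in the same way. Then

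$$\bar Y_j=-\lambda(u_j-\theta)+\bar\eta_j,\qquad\tilde Y_j=-\lambda v_j+\tilde\eta_j. \tag{4.1}$$

Identify each sequence indexed by $j$ with its generating function in $z$. Let $T,A,B,P,Q$ be real power series, analytic on $|z|\le\rho$, such that

$$T(0)=0,\qquad T(1)=A(1)=P(1)=1,\qquad Q(1)=0,\qquad AP+BQ=1.$$

The algorithm is

$$x=\frac T{1-T}\,(A\bar Y+B\tilde Y),\qquad u=Px,\qquad v=Qx. \tag{4.2}$$

Since $T(0)=0$, the values $u_j,v_j$ depend only on earlier blocks, so (4.2) is of the form (2.2).

If a running sum is kept for each residue of $k$ modulo $q$, a used measurement costs one addition. The $O(j+1)$ further operations after block $j$ fit into the slots of the discarded measurements, for suitable $g_j$. The time accounting of [1] is thus respected.

**Lemma 4.1.** *Suppose that $1-(1-\lambda)T$ has no zero on $|z|\le\rho$, and put $T_\lambda=\lambda T/(1-(1-\lambda)T)$. Let $\|\cdot\|_\rho$ be the root mean square on $|z|=\rho$. Then*

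$$2V(\lambda)\log\rho=\bar S\big(\|T_\lambda AP\|_\rho^2+\|T_\lambda AQ\|_\rho^2\big)+S_\chi\big(\|T_\lambda BP\|_\rho^2+\|T_\lambda BQ\|_\rho^2\big). \tag{4.3}$$

*Proof.* Solving (4.1) and (4.2), with $W=\lambda^{-1}T_\lambda(A\bar\eta+B\tilde\eta)$, gives

$$u-\frac\theta{1-z}=\theta\,\frac{T_\lambda AP-1}{1-z}+PW,\qquad v=\theta\,\frac{T_\lambda AQ}{1-z}+QW.$$

Both numerators vanish at $z=1$. The deterministic terms are therefore analytic on $|z|\le\rho$, and have coefficients $o(\rho^{-j})$.

By (A1) and (A2), the covariance matrix of $\sqrt{L_j}(\bar\eta_j,\tilde\eta_j)$ tends to $\operatorname{diag}(\bar S,S_\chi)$. The off-diagonal limit is $\bar S$ times the mean of $\chi$, which is zero. The covariances of these normalized vectors between blocks $j$ and $j-i$ are bounded, and tend to zero for each fixed $i\ge1$.

Also $L_j/L_{j-i}\to\rho^{2i}$ and $L_j/L_{j-i}\le2\rho^{2i}$. By dominated convergence and Parseval's identity, $\lambda^2L_jE[(u_j-\theta)^2+v_j^2]$ tends to the right side of (4.3).

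Block $j$ contributes $(L_j+qg_j)E[(u_j-\theta)^2+v_j^2]$ to the cumulative error. Since $\log m\sim2j\log\rho$ for $m$ in block $j$, the lemma follows.

We now fix all the filters except $T$. For $0<h\le1$ and $N\ge2$, take

$$A=\frac{1-e^{-2h}}{1-e^{-2h}z},\qquad P=\frac{1-e^{-Nh}}{1-e^{-Nh}z},\qquad B=\sqrt N,\qquad Q=\frac{1-AP}{\sqrt N}.$$

Write $\|\cdot\|$ for the Hardy space norm on $|z|<e^h$. It dominates $\|\cdot\|_\rho$ for $\rho\le e^h$. On $|z|=e^h$,

$$|A|\le2,\qquad|P|\le\frac N{N-1},\qquad|P|\le N|A|.$$

For the last bound, use $1-e^{-Nh}\le\frac N2(1-e^{-2h})$ and $|1-e^{-2h}z|\le2|1-e^{-Nh}z|$. Consequently $|1-AP|\le5$, and (4.3) gives

$$2V(\lambda)\log\rho\le\bar S\Big(1+\frac{31}N\Big)\|T_\lambda A\|^2+S_\chi\Big[N^3\|T_\lambda A\|^2+\big(\|T_\lambda\|+2\|T_\lambda A\|\big)^2\Big]. \tag{4.4}$$

*Proof of Theorem* 2.1. Choose $w$ in (2.5) slightly larger than the value determined by $\kappa$, that value being taken as zero if $\kappa\le2$. Then $G(0)/G(1)<t_0$. Let $\Psi_w$ be the corresponding value in (2.7); it can be made arbitrarily close to $\Psi(\kappa)$. For $h<\min(1,\pi/w)$ and $|\zeta|<1$, define

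$$F(\zeta)=\frac2\pi\int_0^\pi\frac{\zeta\sin\vartheta}{1-2\zeta\cos\vartheta+\zeta^2}\,y(\vartheta/h)\,d\vartheta=\sum_{j\ge1}\tau_j\zeta^j.$$

The $\tau_j$ are the Fourier sine coefficients of $y(\vartheta/h)$ on $(0,\pi)$. This is Robertson's representation of a typically real function [13].

For $\zeta\ne0$ the kernel equals $\sin\vartheta/(\zeta+\zeta^{-1}-2\cos\vartheta)$. Hence $F$ is real only at real points. At such points the kernel is at most $\frac12\cot(\vartheta/2)\le1/\vartheta$, so $F\le G(0)$. After the substitution $\vartheta=h\omega$, the same bound and dominated convergence give $F(e^{-h})\to G(1)$ as $h\to0$.

Put $T(z)=F(e^{-h}z)/F(e^{-h})$. For small $h$, this function omits $[t_0,\infty)$ on $|z|<e^h$. By Lemma 4.1, the algorithm is admissible for every $\rho\in(1,e^h)$. Parseval's identity and (2.7) give

$$\lim_{h\to0}\frac{\|T\|^2}{2h}=\Psi_w. \tag{4.5}$$

Without modulation, that is, with $A=P=1$ and $B=Q=0$, (4.3) and (4.5) give $V^*\le\Psi\bar S$. Together with Theorem 3.1, this proves the two cases of equality.

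For the general case we estimate $\|TA\|$. Let $\Pi$ be the Poisson measure on $|z|=e^h$ for the point $z=1$. Then

$$\|TA\|^2=(1-e^{-2h})\int|T|^2\,d\Pi.$$

Write $|T|^2=\operatorname{Re}T^2+2(\operatorname{Im}T)^2$. Since $T^2$ belongs to the Hardy space $H^1$, the first term integrates to $T(1)^2=1$.

The boundary values of $\operatorname{Im}T$ vanish for $|\arg z|<wh$. On the rest of the circle, the Poisson kernel is at most $K/(h(1+w^2))$. By (4.5) and $\Psi_w\asymp1+w$,

$$\limsup_{h\to0}\frac{\|TA\|^2}{2h}\le1+\frac K{\Psi_w}.$$

Use (4.4) with $\lambda=1$ and $N=2\Psi^{1/4}$. Let $\rho\uparrow e^h$, then $h\to0$, then $\Psi_w\to\Psi$ and $S_\chi\to\underline S$. The result is

$$V^*\le(1+K\Psi^{-1/4})(\bar S+\Psi\underline S).$$

Finally, $\underline S\le\Psi^{-1}(\bar S+(\Psi-1)\underline S)$ and $\Psi\asymp\sqrt\kappa$. This proves (2.4).

*Proof of Theorem* 2.2. Only the upper bound remains. Take $h=1/(4\sqrt\kappa)$, $\rho=e^h$, $N=2$, and

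$$T(z)=1-(1-z)(1-e^{-4h}z),$$

which corresponds to Nesterov's method. Put $z=e^h\zeta$, and write

$$R(\zeta)=1-(1-\lambda)T(z)=1-c_1\zeta+c_2\zeta^2.$$

Here $c_1\ge0$ and $c_2=(1-\lambda)e^{-2h}$. Since $0\le T(e^h)-1\le4h^2\le\lambda/4$,

$$R(1)\ge\lambda/2,\qquad R(-1)\ge1+c_2,\qquad1-c_2\ge\max(\lambda,h).$$

Thus $R$ has no zero on $|\zeta|\le1$. The variance formulas for a second order autoregression give

$$\Big\|\frac1R\Big\|^2=\frac{1+c_2}{(1-c_2)R(1)R(-1)}\le\frac2{\lambda\max(\lambda,h)},\qquad
\Big\|\frac{1-\zeta}R\Big\|^2=\frac2{(1-c_2)R(-1)}\le\frac2h.$$

The first estimate shows that $\|T_\lambda\|=\|\lambda T/R\|\le K$. Next,

$$1-e^{-4h}z=(1-e^{-3h})+e^{-3h}(1-\zeta),$$

and $\lambda\ge16h^2$. The two estimates therefore give $\|(1-e^{-4h}z)/R\|^2\le K/h$. Now

$$T_\lambda A=A-(1-z)A\,\frac{1-e^{-4h}z}R.$$

We have $\|A\|^2\le2h$, and $|(1-z)A|=2\sinh h$ on $|z|=e^h$. Hence $\|T_\lambda A\|^2\le Kh$. By (4.4), $V(\lambda)\le K(\bar S+S_\chi/h)$ for every $\lambda\in[1/\kappa,1]$. Letting $S_\chi\to\underline S$ completes the proof.

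## 5. Further Discussions

By real time $n$, about $pn/d$ measurements have been made. An error constant $V$ per measurement thus becomes $dV/p$ in real time. Let the subscript 1 refer to a single processor. The speedup of the best admissible algorithm on $p$ processors over the best one on a single processor is

$$\sigma(\kappa)=p\,V_1^*(\kappa)/V^*(\kappa).$$

**Corollary 5.1.** *Under* (A1) *and* (A2), *as $\kappa\to\infty$,*

$$\sigma(\kappa)=\big(1+O(\kappa^{-1/8})\big)\,p\,\frac{\bar S_1+(\Psi-1)\underline S_1}{\bar S+(\Psi-1)\underline S},$$

*uniformly in the noise, the delay and the arrangement. For $\kappa\le2$, $\sigma(\kappa)=p\bar S_1/\bar S$. Moreover,*

$$\sigma(\infty):=\lim_{\kappa\to\infty}\sigma(\kappa)=p\,\underline S_1/\underline S\ge p.$$

*Proof.* Apply Theorem 2.1 to both arrangements. The covariance matrix for one processor is a principal submatrix of $\Gamma$, so $\underline S_1\ge\underline S$.

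A single processor sees the spectral density $d^{-1}\sum_{j=0}^rS((\omega+2\pi j)/d)$. For the full pipe line, therefore, the speedup equals (1.2) when $\kappa\le2$, whereas

$$\sigma(\infty)=\frac{\min_\omega\sum_{j=0}^rS(\omega+2\pi j/d)}{\min_\omega S(\omega)}\ge r+1.$$

So the factor $r+1$ of [1] is the smallest possible value of the limit. It can be exceeded because a single processor cannot reproduce the data of the pipe line by working longer.

**Example.** Let $\{\xi_n\}$ be a Gaussian autoregression with $\gamma_j=e^{-|j|/d}$. Its correlation time is one computation cycle. Suppose that the gaps between starting times are alternately $x_1d$ and $x_2d$. Then $\Gamma^{-1}$ is tridiagonal, with diagonal entries $\frac12(\coth x_1+\coth x_2)$ and off-diagonal entries $-1/(2\sinh x_i)$. Its row sum is $1/\bar S$. Its norm $1/\underline S$ is its absolute row sum, as is seen from vectors with alternating signs. Hence

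$$\frac1{\bar S}=\frac12\Big(\tanh\frac{x_1}2+\tanh\frac{x_2}2\Big),\qquad
\frac1{\underline S}=\frac12\Big(\coth\frac{x_1}2+\coth\frac{x_2}2\Big).$$

A single processor has $x_1=x_2=1$, and the full pipe line has $x_1=x_2=1/d$. For the full pipe line,

$$\sigma(2)=d\coth\tfrac12\tanh\tfrac1{2d}<1.09,\qquad
\sigma(\infty)=d\tanh\tfrac12\coth\tfrac1{2d}>0.92\,d^2.$$

The first number is also the speedup (1.2) of the recursion (1.1). For all $\kappa$ and $d$,

$$\sigma(\kappa)\asymp\min(d^2,\sqrt\kappa).$$

By Theorem 2.2, the same order holds if $V^*$ is replaced by the worst-case constant $V^{**}$.

For two processors, $x_1+x_2=1$. When $\kappa\le2$, even staggering is the best arrangement, by the concavity of $\tanh$. In the limit $\kappa\to\infty$ it is the worst, by the convexity of $\coth$, and gives $\sigma(\infty)\approx3.77$. Starting the two processors at consecutive instants gives $\sigma(\infty)>0.92\,d$. Two processors then obtain nearly the factor $r+1$ that requires $r+1$ processors under white noise.

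The algorithm of Section 4 also works locally for nonlinear functions. Suppose that $f(x)=-\lambda(x-\theta)+O(|x-\theta|^{1+\delta})$ for some $\delta>0$. Put $e_j=|u_j-\theta|+|v_j|$, and let $e_j^0$ be the same quantity for (2.1) with the same noise. The second moment bound in Lemma 4.1 gives $e_j^0=O(j\rho^{-j})$ a.s.

On the event $X_k\to\theta$, the remainder changes the block averages of the noise by $O(e_j^{1+\delta})$. It therefore changes $(u_j,v_j)$ by $O(\sum_{i<j}\rho_1^{i-j}e_i^{1+\delta})$ for some $\rho_1>\rho$. Induction gives $e_j=O(j\rho^{-j})$, and the change is then $o(\rho^{-j})$. Thus the two trajectories differ by $o(k^{-1/2})$ a.s. on this event. No global convergence is asserted for nonlinear $f$.

The lower bound concerns deterministic coefficients and the points at which the system is actually operated. It does not apply to procedures that estimate the slope [8], or to an averaged estimate at which no measurement is made [14]. The exact value of $V^*(\kappa)$ at a fixed $\kappa>2$, when $\underline S<\bar S$, is not determined here.

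## Appendix

*Proof of Lemma* 3.3. Take $w$ as in (2.7). Let $\mathbb H$ be the open right half plane and $\mathcal Q$ the open first quadrant.

By (2.6), $G$ is bounded and continuous on $\overline{\mathbb H}$. It continues analytically across the imaginary axis, except at $\pm iw$, where $G'$ has logarithmic singularities. For large $s$ it is a series in $1/s$ with leading term $1/s$. Also,

$$\operatorname{Im}G(i\omega)=-y(\omega),\qquad\omega\ge0. \tag{a.1}$$

By (2.5), $G$ maps $\mathcal Q$ into the lower half plane, and decreases from $G(0)$ to zero along the positive axis. Moreover, $G(i\omega)$ is real and increasing for $0\le\omega\le w$. In particular, $G$ has no zero on $\overline{\mathbb H}$.

We first show that $G$ is one-to-one on $\mathbb H$. The function $y_1(x)=y(\sqrt x)$ increases up to a point $x_0$ and then decreases, since $\ell'(\omega)$ has the sign of $-\omega^4+(1+3w^2)\omega^2+w^2$. Put

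$$g(\zeta)=G(\sqrt\zeta)=\frac1\pi\int_{w^2}^\infty\frac{y_1(x)}{\zeta+x}\,dx.$$

Integration by parts and $\int y_1'=0$ give

$$(\zeta+x_0)g'(\zeta)=-\frac1\pi\int_{w^2}^\infty\frac{(x_0-x)y_1'(x)}{\zeta+x}\,dx.$$

This has positive imaginary part when $\operatorname{Im}\zeta>0$. So the derivative of $z\mapsto g(e^z-x_0)$ has positive imaginary part on the convex strip $0<\operatorname{Im}z<\pi$. Integration along segments shows that this map is one-to-one; this is the Noshiro–Warschawski criterion [13]. Thus $G$ is one-to-one on $\mathcal Q$. By reflection and the mapping properties above, it is one-to-one on $\mathbb H$.

Next define

$$D(s)=\frac{s^2+w^2}{s(s^2-1)},\qquad H(s)=2(\operatorname{Im}G(s))^2+4\operatorname{Re}\int_0^sD(z)G'(z)\,dz.$$

The integrand is regular at zero, because $G'(0)=0$. Its residue at 1 is real, so $H$ is single valued. We have $H(\bar s)=H(s)$ and

$$\Delta H=4|G'|^2-4\pi(1+w^2)|G'(1)|\,\delta_1\quad\text{on }\mathbb H, \tag{a.2}$$

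where $\delta_1$ is the unit mass at 1.

On the imaginary axis, $D(i\omega)=-i\ell(\omega)$. The tangential derivative of $H$ there is $4(\operatorname{Im}G+\ell)\frac d{d\omega}\operatorname{Im}G$, which vanishes by (a.1). Hence $H=0$ on the axis. The inward normal derivative is

$$4(\operatorname{Im}G+\ell)\operatorname{Im}G'=4\ell(\omega)\operatorname{Im}G'(i\omega)\,I_{\{|\omega|<w\}}=:4\varpi(\omega), \tag{a.3}$$

and $\varpi$ is bounded.

We claim that $H\ge0$. Regard $H$ as a function of $t=G(s)$, $s\in\mathcal Q$. Then $\partial H/\partial t=\bar t-t+2D$. In polar coordinates $t=G(0)+\varrho e^{i\vartheta}$, with $-\pi<\vartheta<0$, this gives

$$\frac{\partial H}{\partial\vartheta}=2\operatorname{Im}U,\qquad U=(G(0)-G)(G(0)-G+2D).$$

The function $U$ is analytic in $\mathcal Q$, and its boundary behaviour is as follows.

- It is real on the positive axis, apart from a simple pole with positive residue at $s=1$. Thus $\limsup\operatorname{Im}U\le0$ at that point.
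- For $s=i\omega$ with $\omega\ge w$, (a.1) gives $G-2D=\bar G$, so $U$ is real.
- For $s=i\omega$ with $0<\omega<w$, we have $\operatorname{Im}U=-2\ell(\omega)(G(0)-G(i\omega))\le0$.
- It tends to zero at $s=0$, and to $G(0)^2$ at infinity.

By the maximum principle, $\operatorname{Im}U\le0$ in $\mathcal Q$.

Start at any point of $G(\mathcal Q)$ and increase $\vartheta$, with $\varrho$ fixed, until the boundary of $G(\mathcal Q)$ is first reached. Along this arc $H$ does not increase. The end point has $-\pi<\vartheta\le0$, so it does not lie in $[0,G(0)]$. The preimages of the arc can therefore accumulate there only at points of the imaginary axis, where $H=0$. This proves the claim, and with it $\varpi\ge0$.

Finally, let $\tilde M(s)=M(G(s)/G(1))$, which is smooth and subharmonic on $\mathbb H$. Apply Green's formula to $H$ and $\tilde M$ on a large half disc, with small neighbourhoods of $1$ and $\pm iw$ removed.

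Near $\pm iw$, both functions are bounded and their gradients grow at most logarithmically. At infinity,

$$H=O(|s|^{-2}),\quad\nabla H=O(|s|^{-3}),\quad\tilde M=O(\log|s|),\quad\nabla\tilde M=O(|s|^{-1}).$$

The corresponding arcs contribute nothing in the limit. Since $H\Delta\tilde M\ge0$, (a.2) and (a.3) give

$$\pi(1+w^2)|G'(1)|\,M(1)\le\int_{\mathbb H}\tilde M|G'|^2\,d\mu+\int_{-w}^w\tilde M(i\omega)\varpi(\omega)\,d\omega.$$

Since $G$ is one-to-one, the first integral equals $G(1)^2\int_\Omega M\,d\mu$, where $\Omega=G(\mathbb H)/G(1)$. Let $\nu$ be the image of $\varpi(\omega)\,d\omega/G(1)^2$ under the map $\omega\mapsto G(i\omega)/G(1)$. It is a finite measure on $[t_0,G(iw)/G(1)]$. Division by $G(1)^2$ and (2.7) give the lemma.

## References

[1] Y.M. Zhu and G. Yin, Stochastic approximation in real time: a pipe line approach, *J. Comput. Math.*, **12** (1994), 21–30.

[2] A. Adibi, N. Dal Fabbro, L. Schenato, S. Kulkarni, H.V. Poor, G.J. Pappas, H. Hassani and A. Mitra, Stochastic approximation with delayed updates: finite-time rates under Markovian sampling, arXiv:2402.11800, 2024.

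[3] S. Khodadadian, Stochastic tracking of drifting affine fixed points, arXiv:2610.25699, 2026.

[4] R. Ge, S.M. Kakade, R. Kidambi and P. Netrapalli, The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares, *NeurIPS*, 2019.

[5] J. Lei and U.V. Shanbhag, Variance-reduced accelerated first-order methods: central limit theorems and confidence statements, arXiv:2006.07769, 2020.

[6] B. Van Scoy and L. Lessard, The speed-robustness trade-off for first-order methods with additive gradient noise, arXiv:2109.05059, 2021.

[7] H. Mohammadi, M. Razaviyayn and M.R. Jovanović, Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms, arXiv:2209.11920, 2022.

[8] T.L. Lai and H. Robbins, Adaptive design and stochastic approximation, *Ann. Statist.*, **7** (1979), 1196–1221.

[9] R.K. Mehra, Optimal input signals for parameter estimation in dynamic systems: survey and new results, *IEEE Trans. on Automat. Control*, AC-19 (1974), 753–768.

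[10] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, *Internat. J. Control*, **32** (1980), 1–16.

[11] M. Sakai, Quadrature Domains, Lecture Notes in Math. 934, Springer-Verlag, Berlin, 1982.

[12] U. Grenander and M. Rosenblatt, Statistical Analysis of Stationary Time Series, Wiley, New York, 1957.

[13] P.L. Duren, Univalent Functions, Springer-Verlag, New York, 1983.

[14] B.T. Polyak and A.B. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.*, **30** (1992), 838–855.
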